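# An ICA model that fits contains the causal effect for all but finitely many prevalences of a hidden instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

The causal meaning of a fitted independent component analysis (ICA) model is studied when the true mechanisms may be nonlinear, confounded and different between units. Suppose that a variable has an unobserved binary cause that is independent of the other background factors, shifts its mean, and affects the remaining variables only through it. Assuming finite means, we prove that for all but finitely many prevalences of this cause, every exact ICA representation of the observed law has a column proportional to the vector of instrumental-variable effects. Any finite number of components is allowed. If one misleading representation has $k$ components, there are at most $\max(6,k+1)$ exceptional prevalences, and this is sharp for $k\ge5$. The result justifies reading a causal ordering from an overcomplete mixing matrix without assuming linear mechanisms. If the data have an exponential moment and arise from finitely many independent causes with generic laws, an exact fit also implies linearity in almost every unit.

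*Key words:* Independent component analysis, causal inference, unobserved confounding, instrumental variables, non-experimental data

## 1 Introduction

Causal questions often have to be answered from data in which nothing was randomized. Shimizu, Hyvärinen, Hoyer and Kano (2006) showed that non-normality can help. In a linear model with independent non-normal disturbances, a causal ordering can be read from the matrix estimated by independent component analysis (ICA).

This idea grew into the linear non-Gaussian acyclic model (Shimizu, Hoyer, Hyvärinen and Kerminen, 2006). Unobserved confounders were later admitted as additional components. Under faithfulness, the mixing matrix then determines the ordering and a finite list of candidate effects (Hoyer et al., 2008; Salehkaleybar et al., 2020; Schkoda, Robeva and Drton, 2024). Recent work allows nonlinear confounding (Tramontano, Drton and Etesami, 2024) or dependent disturbances (Mesters et al., 2026), while keeping the effects among observed variables linear.

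However, these results compare linear models with one another. A researcher whose model fits needs to know whether some quite different system could have produced the fit. The original paper already meets this difficulty. It takes a passed independence test as evidence against confounding. Its footnote 3 also observes that causation concerns each unit, whereas the data describe differences between units, and it connects the two by assumption.

The difficulty can be seen with two variables:

$$\text{Model 1:}\quad x_1=\xi_1+\sum_l\gamma_{1l}z_l,\qquad x_2=b_{21}x_1+\xi_2+\sum_l\gamma_{2l}z_l,$$

$$\text{Model 2:}\quad x_1=f_1(\xi_1,\omega),\qquad x_2=f_2(x_1,\omega).$$

In Model 1 the disturbances and confounders are independent. In Model 2 the functions and the background factors $\omega$ are arbitrary. If Model 2 is true and Model 1 fits, do the fitted coefficients say anything about $f_2$?

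Earlier work addresses related questions. Janzing and Steudel (2010) showed, for two unconfounded variables, that an additive noise fit in the wrong direction requires the cause and the mechanism to be tuned to each other. Schultheiss and Bühlmann (2024) use residual independence as a proxy for causal correctness, setting aside normal and other pathological laws. Ebbes et al. (2005) use an unobserved discrete instrument within a parametric linear model. Garrabrant (2021) and Mayer (2024) characterize the independences between given functions of independent causes that hold for all laws of those causes. In an overcomplete ICA fit, the components are not given functions of anything, and they cannot be computed from the observed variables.

In this paper we hold the true system fixed and vary one number, the prevalence of an instrument that is never observed. We prove the following.

1. With finite means, only finitely many prevalences admit an exact ICA fit that omits the instrumental-variable effect (Theorem 1). Corollary 1 gives the consequences for causal ordering.
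2. Suppose the data have an exponential moment and arise from finitely many independent causes whose laws are all randomly perturbed. If an exact fit occurs with positive probability, the system is a linear mixture in almost every unit. Selection with positive inclusion probabilities is allowed (Theorem 3).
3. Theorem 1 has a version for approximate fits. It is uniform over all systems, given bounds on the second moments, the instrument strength and the number of fitted components (Theorem 4).

## 2 Brief review of independent component analysis

A law on $\mathbb R^n$ has an *ICA representation with $k$ components* if it is the law of

$$\boldsymbol x=A\boldsymbol s+\boldsymbol\nu. \tag{1}$$

Here $A$ is an $n\times k$ matrix with nonzero columns $a_j$, and $s_1,\dots,s_k,\boldsymbol\nu$ are independent. Each $s_j$ is non-normal, and $\boldsymbol\nu$ is normal. Constants and singular normal laws count as normal. The number $k$ is finite and may exceed $n$. The directions of the columns are determined by the law (Kagan, Linnik and Rao, 1973; Eriksson and Koivunen, 2004).

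The characteristic function of (1) is $e^{Q(t)}\prod_j\psi_j(a_j\cdot t)$, where $Q$ is a polynomial of degree at most two. A function of the form $h(b\cdot t)$, with $b\neq0$, is called a *ridge function along $b$*. Constant functions are included, and the dot product is bilinear when the vectors are complex.

We use three classical facts (Lukacs, 1970).

- **(F1)** If a sum of independent variables has a finite mean, some finite exponential moment, or all exponential moments finite, then each summand has the same property.
- **(F2)** A characteristic function that agrees near zero with an entire function is that function. It is then positive on the imaginary axis and satisfies $\psi(-\bar u)=\overline{\psi(u)}$.
- **(F3)** A law whose cumulant function is a polynomial is normal (Marcinkiewicz). Independent summands of a normal variable are normal (Cramér).

The next lemma is also standard.

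**Lemma 1** *(i) Let $b_1,\dots,b_m$ be nonzero and pairwise non-parallel, and let $h_1,\dots,h_m$ be analytic near zero. If $\sum_jh_j(b_j\cdot t)$ is a polynomial, then so is every $h_j$.*

*(ii) If $\alpha e^{p}+\alpha'e^{p'}=1$ for polynomials $p,p'$ and nonzero constants $\alpha,\alpha'$, then $p$ is constant.*

**Proof** For (i), fix $j$. For each $l\ne j$, differentiate in a direction $e_l$ with $b_l\cdot e_l=0\ne b_j\cdot e_l$. Only a nonzero multiple of $h_j^{(m-1)}(b_j\cdot t)$ remains. For (ii), a nonconstant $p$ would give $e^p=1/\alpha$ at some complex point, where $e^{p'}$ would vanish. ∎

## 3 Finding a causal effect between two variables

We first define the effect of interest, for any number of variables. We then count the misleading fits for two variables. The general case will follow by projection.

### 3.1 Definition of a hidden instrument

Let $\omega$ collect the background factors of a unit, with no restriction on their number or joint law. Let $y_{lj}(\xi,\omega)$ be the value that $x_l$ takes when $x_j$ is set to $\xi$. Let $z\in\{0,1\}$ be independent of $\omega$, with *prevalence* $\theta=\Pr(z=1)$. The observed vector is $\boldsymbol x=\boldsymbol x(z,\omega)$.

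We call $z$ a *hidden instrument for $x_j$* if the following hold.

- $x_l(z,\omega)=y_{lj}(x_j(z,\omega),\omega)$ for all $l\ne j$.
- Both $\boldsymbol x(0,\omega)$ and $\boldsymbol x(1,\omega)$ have finite means, and $\Delta=E[\boldsymbol x(1,\omega)-\boldsymbol x(0,\omega)]$ has $\Delta_j\ne0$.

The *effect vector* is $\beta_j=\Delta/\Delta_j$. Its entries for $l\ne j$ are

$$\beta_{lj}=\frac{E[y_{lj}(x_j(1,\omega),\omega)-y_{lj}(x_j(0,\omega),\omega)]}{E[x_j(1,\omega)-x_j(0,\omega)]}. \tag{2}$$

This is the instrumental-variable effect that an experiment randomizing $z$ would give. If $\beta_{lj}\ne0$, then $x_j$ affects $x_l$ in a positive fraction of the units. If $z$ never lowers $x_j$, then (2) is an average of the units' own slopes with nonnegative weights (Imbens and Angrist, 1994; Angrist and Imbens, 1995).

The cause need not be binary by nature. Suppose $x_j$ increases strictly with an independent disturbance $\xi_j$ that enters no other equation. Take $z=1\{\xi_j>c\}$, and let $\omega$ contain one draw of $\xi_j$ from each side of $c$. Changing $\theta$ then reweights the two sides.

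Let $P_0$ and $P_1$ be the laws of $\boldsymbol x(0,\omega)$ and $\boldsymbol x(1,\omega)$. The researcher sees only

$$P_\theta=(1-\theta)P_0+\theta P_1, \tag{3}$$

whose characteristic function we denote by $\phi_\theta$. An ICA representation of $P_\theta$ is *misleading* if none of its columns is parallel to $\Delta$. A value $\theta\in[0,1]$ is *exceptional* if $P_\theta$ has a misleading representation.

### 3.2 Continuation of the components

Three ICA laws on the segment (3) satisfy a linear relation. We show that this relation forces ratios of their components to be meromorphic. The smoothing step uses a standard device for functional equations (Járai, 2005).

**Lemma 2** *Let $a_1,\dots,a_m$, $m\ge2$, be pairwise non-parallel unit vectors in $\mathbb R^2$. Let $f(t)=\prod_jf_j(a_j\cdot t)$ and $g(t)=\prod_jg_j(a_j\cdot t)$, with $f_j(0)=g_j(0)=1$. Suppose that $\lambda f+(1-\lambda)g=1$ near zero, where $\lambda\notin\{0,1\}$. Assume one of the following.*

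*(a) All $f_j,g_j$ are $C^1$, and $\nabla f(0)=\mathrm i\delta$ for a real $\delta\neq0$ parallel to no $a_j$.*

*(b) All $f_j,g_j$ are analytic near zero, and $f$ is not a ridge function along any $a_j$.*

*Then all $f_j,g_j$ agree near zero with meromorphic functions on $\mathbb C$.*

**Proof** Fix $\kappa\in(0,1)$ with $|a_j\cdot a_l|\le\kappa$ for $j\ne l$. For a given $j$, write $t=ua_j+ve$, where $e$ is a unit vector orthogonal to $a_j$. The relation becomes

$$f_j(u)R(u,v)+g_j(u)S(u,v)=1, \tag{4}$$

where $R=\lambda\prod_{l\ne j}f_l(a_l\cdot t)$ and $S=(1-\lambda)\prod_{l\ne j}g_l(a_l\cdot t)$. The first two steps show that (a) implies (b).

*Step 1: smoothness.* Choose $r>0$ so small that no factor vanishes on $[-2r,2r]$ and the relation holds for $|t|\le2r$. By (a), we may also require that $\operatorname{Im}\partial f/\partial v$ has no zero on this disc, for every $j$. Put $v_0=(1-\kappa)r$. For $|u|\le r$ and $0\le v\le v_0$, the arguments $a_l\cdot t$ lie in $[-r,r]$.

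Integrate (4) in $v$ against smooth probability densities $\chi_1$ and $\chi_2$, supported in $(0,v_0/3)$ and $(2v_0/3,v_0)$. This gives two linear equations for $f_j(u)$ and $g_j(u)$, with determinant

$$\frac{\lambda}{f_j(u)g_j(u)}\left(\int f\chi_1\,dv-\int f\chi_2\,dv\right). \tag{5}$$

It is nonzero because $\operatorname{Im}f$ is strictly monotone in $v$.

Suppose all factors are $C^d$ on $(-r,r)$, with $d\ge1$. The $d$-th derivative of $\int R\chi_1\,dv$ is a sum of integrals of products of derivatives of total order $d$. A term in which every order is below $d$ is $C^1$. In any other term, one factor $f_l^{(d)}(a_l\cdot t)$ carries all the derivatives. Since $a_l\cdot e\ne0$, we can take $a_l\cdot t$ as the variable of integration. Then $u$ occurs only in $\chi_1$ and the undifferentiated factors, so this term is $C^1$ as well.

The same argument applies to the other three coefficients of the system. Hence $f_j$ and $g_j$ are $C^{d+1}$. By induction, all factors are smooth on $(-r,r)$.

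*Step 2: analyticity.* Halve $r$ and $v_0$. Let $M_d$ be the maximum of $|f_l^{(d)}|/d!$ and $|g_l^{(d)}|/d!$ over $l$ and $[-r,r]$. Form the formal series $M(\zeta)=\sum_{d\ge1}M_d\zeta^d$.

Evaluate (4) at $v=0$ and $v=v_0$. The determinant is nonzero, as in (5). Cramer's rule expresses $f_j(u)$ and $g_j(u)$ as rational functions of the other factors, whose arguments are affine in $u$ with slopes of modulus at most $\kappa$. The denominators stay away from zero for $|u|\le r$. Cauchy's estimates for these rational functions and the chain rule give a constant $C$ such that

$$M(\zeta)\preceq\sum_{h\ge1}\{CM(\kappa\zeta)\}^h,$$

where $\preceq$ compares coefficients.

For large $d$ we have $C\kappa^d\le1/2$, so the contribution of $h=1$ can be moved to the left. Thus

$$M\preceq p+2\sum_{h\ge2}(CM)^h$$

for a polynomial $p$ with nonnegative coefficients and $p(0)=0$. The $d$-th coefficient of the last sum involves only $M_1,\dots,M_{d-1}$. By induction, $M\preceq M^*$, where $M^*$ solves

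$$M^*=p+\frac{2(CM^*)^2}{1-CM^*},\qquad M^*(0)=0.$$

The implicit function theorem shows that $M^*$ converges near zero. So $M_d$ grows at most geometrically, and all factors are analytic. The condition on $\nabla f(0)$ gives the rest of (b).

*Step 3: continuation.* Assume (b), and let all factors be holomorphic for $|u|<r_0$. Equation (4) and its derivative in $v$ form a linear system for $f_j,g_j$ with determinant

$$RS_v-SR_v=-\frac{\lambda f_v}{f_jg_j}.$$

By (b), there is a small $v_1$, with $|v_1|<(1-\kappa)r_0/2$, at which this does not vanish identically in $u$.

Suppose all factors are meromorphic for $|u|<r$, where $r\ge r_0$. Solving the system at $v=v_1$ continues $f_j$ and $g_j$ meromorphically to $\kappa|u|+|v_1|<r$. This region contains the disc of radius $r(1+\kappa)/(2\kappa)$. Doing so for every $j$ and repeating reaches all of $\mathbb C$. ∎

### 3.3 Functions with seven straight level sets

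Pereira and Yuzvinsky (2008) used inflection points to bound the number of members of an algebraic pencil that split into lines. We combine their idea with the method of Nevanlinna's second main theorem.

For $h$ meromorphic on $\mathbb C^2$, let $m(r,h)$ be the mean of $\log^+|h|$ on the sphere of radius $r$. Let $T(r,h)$ be its Nevanlinna characteristic, which is nondecreasing. We use the following results (Vitter, 1977; Noguchi and Winkelmann, 2014).

- **(N1)** A Möbius transformation of $h$ changes $T$ by $O(1)$. For nonzero entire $h_1,h_2$, we have $T(r,h_1/h_2)\le m(r,h_1)+m(r,h_2)+O(1)$.
- **(N2)** For $h\not\equiv0$ and any partial derivative $\partial^\alpha h$, we have $m(r,\partial^\alpha h/h)=O(\log r+\log^+T(r,h))$ outside a set of $r$ of finite measure.
- **(N3)** If $T(r,h)=O(\log r)$, then $h$ is rational.

**Lemma 3** *Let $\rho$ be a nonconstant meromorphic function on $\mathbb C^2$. Suppose that, for seven distinct values $c_i\in\mathbb C\cup\{\infty\}$, every irreducible component of $\{\rho=c_i\}$ is a complex line. Then either $\rho$ is a ridge function, or*

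$$\rho(t)=\tilde H(t-t^*)/H(t-t^*) \tag{6}$$

*for a point $t^*$ and coprime homogeneous polynomials $H,\tilde H$ of the same positive degree.*

**Proof** After a Möbius transformation, all $c_i$ are finite. With subscripts denoting partial derivatives, put

$$J(\rho)=\rho_1^2\rho_{22}-2\rho_1\rho_2\rho_{12}+\rho_2^2\rho_{11}.$$

An affine change of coordinates multiplies $J$ by a nonzero constant. For a function $G$ of one variable, direct calculation gives

$$J(G\circ\rho)=G'(\rho)^3J(\rho). \tag{7}$$

We first prove that $J(\rho)\equiv0$. For a set $I$ of six of the seven indices, define

$$\Omega_I=J(\rho)\Big/\prod_{i\in I}(\rho-c_i).$$

This function is entire. To see this, it suffices to examine a general point of each curve along which it could have a pole.

- On a component of $\{\rho=c_i\}$, choose affine coordinates in which $\rho-c_i=t_1^d\,w(t)$ with $w\ne0$. Every term of $J(\rho)$ contains $\rho_2$ or $\rho_{22}$, and is therefore divisible by $t_1^d$.
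- On a polar curve of $\rho$, equation (7) gives $\Omega_I=-J(1/\rho)/\prod_{i\in I}(1-c_i/\rho)$, which is holomorphic.

Put $h_{il}=(\rho-c_i)/(\rho-c_l)$. Another use of (7) gives

$$J(\rho)=\frac{(\rho-c_i)^3(\rho-c_l)^3}{(c_i-c_l)^3}\,\frac{J(h_{il})}{h_{il}^3}.$$

At a given point, let $c_i$ and $c_l$ be the two values indexed by $I$ that are nearest to $\rho$. Then $|\rho-c_i|^3|\rho-c_l|^3$ is at most the product of all six distances. Therefore

$$|\Omega_I|\le C\max_{i\ne l}|J(h_{il})/h_{il}^3|. \tag{8}$$

Each $J(h)/h^3$ is a cubic form in the quotients $\partial^\alpha h/h$ of orders one and two. By (N1) and (N2),

$$m(r,\Omega_I)=O(\log r+\log^+T(r,\rho))$$

outside a set of finite measure.

Suppose $J(\rho)\not\equiv0$. Then $h_{12}$ is a quotient of two of the functions $\Omega_I$. By (N1), $T(r,\rho)$ satisfies the same bound, so $T(r,\rho)=O(\log r)$ outside a set of finite measure. Monotonicity extends this to all large $r$, and $\rho$ is rational by (N3).

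For a nonzero rational $h$, the quotients $\partial^\alpha h/h$ tend to zero at infinity along a general complex line through the origin. By (8) and Liouville's theorem, $\Omega_I$ vanishes on every such line. This contradiction proves $J(\rho)\equiv0$.

Where $\rho$ is holomorphic and $\rho_2\ne0$, a level curve satisfies $d^2t_2/dt_1^2=-J(\rho)/\rho_2^3=0$. The same holds with the coordinates exchanged. So every regular point lies on a line contained in a level set.

If the direction of $\nabla\rho$ is constant, then $\rho$ is a ridge function. Otherwise, fix one level line. For $t$ in a nonempty open set, the level line through $t$ has a different direction and a different value. The two lines must meet at a point of indeterminacy of $\rho$, and there are only countably many such points. For one of them, say $t^*$, the function $(t-t^*)\cdot\nabla\rho$ vanishes on a set of positive measure, hence identically. Thus $\rho$ is a meromorphic function on the projective line of directions through $t^*$. Such a function is rational, which gives (6). ∎

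### 3.4 Counting the fits

**Proposition 1** *Let $P_0,P_1$ be laws on $\mathbb R^2$. Suppose ICA representations of $P_{\theta_1},\dots,P_{\theta_q}$ are given, for distinct $\theta_i$ and $q\ge7$. Assume one of the following.*

*(a) The means are finite, their difference $\Delta$ is nonzero, and all $q$ representations are misleading.*

*(b) Both laws have a finite exponential moment, and $\phi_1/\phi_0$ is not a ridge function near zero.*

*Then each representation has at least $q-1$ components, and some exponential moment of $P_0$ or $P_1$ is infinite.*

**Proof** Let $a_1,\dots,a_m$ be pairwise non-parallel unit vectors representing all columns that occur. Add vectors if necessary so that $m\ge3$, avoiding the direction $\Delta$ in case (a). Let $\psi_{ij}$ be the characteristic function of the total coefficient of $a_j$ in the $i$-th representation. Put $\psi_{ij}=1$ if that representation has no such column.

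Every polynomial of degree at most two on $\mathbb R^2$ is a sum of polynomials in $a_1\cdot t$, $a_2\cdot t$ and $a_3\cdot t$. Hence, near zero,

$$\frac{\phi_{\theta_i}(t)}{\phi_{\theta_l}(t)}=\prod_j\frac{\psi_{ij}(a_j\cdot t)}{\psi_{lj}(a_j\cdot t)}\,e^{Q_{ilj}(a_j\cdot t)}, \tag{9}$$

with polynomials $Q_{ilj}$ vanishing at zero.

For $i\neq l$, take a third index $i'$ and write $\theta_l=\lambda\theta_i+(1-\lambda)\theta_{i'}$. By (F1), Lemma 2 applies to $f=\phi_{\theta_i}/\phi_{\theta_l}$ and $g=\phi_{\theta_{i'}}/\phi_{\theta_l}$. In case (a), this uses $\nabla f(0)=\mathrm i(\theta_i-\theta_l)\Delta$. In case (b), it uses the fact that $f$ is a Möbius function of $\rho=\phi_1/\phi_0$.

All factors in (9) therefore extend meromorphically to $\mathbb C$, and $\rho$ extends to $\mathbb C^2$. The level set $\{\rho=1-1/\theta_i\}$ is the zero divisor of (9), so it consists of lines. Lemma 3 applies.

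The function $\rho$ is not a ridge function. In case (b) this is assumed, since a complex direction could be taken real: $\rho$ is real at small imaginary arguments. In case (a), the direction would be $\Delta$. Lemma 1(i) and (9) would then make $\log f$ and $\log g$ polynomials, contrary to Lemma 1(ii).

Thus (6) holds. The forms $H_i=(1-\theta_i)H+\theta_i\tilde H$ are pairwise coprime and have positive degree, and (9) equals $H_i(t-t^*)/H_l(t-t^*)$. This quotient is holomorphic and nonzero at the origin, so $H_i(-t^*)\ne0$ for every $i$.

Choose a linear factor $b_i\cdot(t-t^*)$ of each $H_i(t-t^*)$, and let $d_i\ge1$ be its multiplicity. The $b_i$ are pairwise non-parallel. Fix $l$, take $i\ne l$, and apply Lemma 1(i) to the logarithms of the two expressions for (9). It shows that $b_i$ is parallel to some $a_j$, and that

$$\psi_{ij}(u)/\psi_{lj}(u)=(1-u/u_i)^{d_i}e^{p(u)} \tag{10}$$

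near zero, for some $u_i\ne0$ and some polynomial $p$. Hermitian symmetry of the left side forces the single zero $u_i$ to be purely imaginary.

If the $l$-th representation had no column along $a_j$, then $\psi_{ij}$ would be an entire characteristic function with a zero on the imaginary axis. This contradicts (F2). Hence that representation has a column along each of the $q-1$ directions $b_i$, $i\ne l$.

Finally, suppose all exponential moments were finite. Then $\psi_{ij}$ and $\psi_{lj}$ would be entire and positive at $u_i$, again contradicting (10). ∎

## 4 Finding a causal ordering between more than two variables

### 4.1 Exceptional prevalences

We can now prove the main result.

**Theorem 1** *Let $P_0,P_1$ be laws on $\mathbb R^n$ with finite, unequal means. Then only finitely many $\theta\in[0,1]$ are exceptional. If some $P_\theta$ has a misleading representation with $k$ components, the number of exceptional values is at most $\max(6,k+1)$. If all exponential moments are finite, as for bounded variables, the number is at most six.*

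**Proof** Take any $q\ge7$ exceptional values, with a misleading representation for each, including the one with $k$ components. For every column $a$ that occurs, $\det(\pi a,\pi\Delta)$ is a nonzero polynomial in the linear map $\pi:\mathbb R^n\to\mathbb R^2$. Choose $\pi$ so that $\pi\Delta\ne0$ and none of these determinants vanishes. The projected laws satisfy Proposition 1(a). Hence $q\le k+1$, and some exponential moment is infinite. ∎

The same argument describes the segments on which the model fits often.

**Theorem 2** *Let $P_0,P_1$ be laws on $\mathbb R^n$ with a finite exponential moment. Suppose that $P_\theta$ has an ICA representation for more than $\max(6,k+1)$ values of $\theta$, and that one of these has at most $k$ components. Then $\phi_1/\phi_0$ is a ridge function near zero.*

**Proof** Let $\rho$ be the ratio of the moment generating functions. We may assume $n\ge2$ and $\rho$ nonconstant. By Proposition 1(b), the restriction of $\rho$ to every plane through the origin is a ridge function.

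Choose a small $t_0$ with $t_0\cdot\nabla\rho(t_0)\ne0$, and let $e\neq0$ be orthogonal to $\nabla\rho(t_0)$. On the plane spanned by $t_0$ and $e$, the gradient of the restriction has a fixed direction, so $\partial_e\rho=0$ there. Thus $\rho(ut_0+e)=\rho(ut_0)$ for all small $u$ and all small $e$ of this kind. ∎

### 4.2 Reading the ordering from the mixing matrix

We call an ordering *causal* if, for almost every unit, no variable affects an earlier one.

**Corollary 1** *Suppose that every observed variable has a hidden instrument whose prevalence is not exceptional. Suppose also that the observed law has an ICA representation with matrix $A$.*

*(i) Each effect vector $\beta_j$ is a column of $A$ divided by its $j$-th entry.*

*(ii) If every column with a nonzero $j$-th entry has a nonzero $l$-th entry, $l\neq j$, then $x_j$ affects $x_l$.*

*(iii) Suppose the variables can be numbered so that every column consists of zeros followed by nonzero entries. If the system has a causal ordering, it is this one, and $\beta_j$ comes from a column whose first nonzero entry is the $j$-th. If $A$ is also square, it equals $[\beta_1,\dots,\beta_n]$ up to the order and scale of its columns.*

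**Proof** Part (i) holds because the representation is not misleading for any of the instruments. Under the condition in (ii), it gives $\beta_{lj}\ne0$. In (iii), it follows that $x_j$ affects $x_l$ whenever $j<l$, which excludes every other ordering. If this ordering is causal, then $\beta_{lj}=0$ for $l<j$. The $n$ effect vectors therefore come from $n$ different columns. ∎

The square case is the $A$-based method of Shimizu, Hyvärinen, Hoyer and Kano (2006). In the overcomplete case, (iii) gives the ordering and the candidate effects that were previously derived from a linear model with confounders.

For example, suppose $x_1$ and $x_2-b_{21}x_1$ are independent and non-normal. The only column with a nonzero first entry is then $(1,b_{21})^T$. Hence $\beta_{21}=b_{21}$ for every hidden instrument for $x_1$ whose prevalence is not exceptional.

### 4.3 Example

The bound $k+1$ is attained. Take $0=\theta_0<\theta_1<\dots<\theta_k=1$, put $a(\theta)=(\theta,1)^T$, and let $s_0,\dots,s_k$ be independent standard exponential variables. The vector

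$$\boldsymbol x^{(i)}=\sum_{l\ne i}a(\theta_l)s_l$$

has characteristic function

$$\frac{1-\mathrm i\,a(\theta_i)\cdot t}{\prod_{l=0}^k\{1-\mathrm i\,a(\theta_l)\cdot t\}}.$$

The numerator is affine in $\theta_i$, and the denominator is common to all $i$. (This is the Fourier form of a familiar identity for multivariate splines; see Micchelli, 1980.)

Let $P_0$ and $P_1$ be the laws of $\boldsymbol x^{(0)}$ and $\boldsymbol x^{(k)}$. Then $\boldsymbol x^{(i)}$ has law $P_{\theta_i}$. The mean difference is $\Delta=(-1,0)^T$, which is parallel to no column. So there are $k+1$ exceptional values, each with $k$ components. Theorem 1 is therefore sharp for $k\ge5$, and its bound of six needs a condition on the tails.

### 4.4 Alternative approach: effects in individual units

Theorem 1 concerns average effects, and one generic prevalence cannot ensure linearity in each unit. For instance, let $x_2=b_{21}x_1+\operatorname{sign}(x_1)\,\xi_2$, where $x_1$ is continuous and $\xi_2$ is symmetric and independent of $x_1$. The linear model fits whatever the law of $x_1$, although individual responses are nonlinear. This fit depends on the symmetry of $\xi_2$. We now perturb the laws of all causes.

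Let $\boldsymbol x=F(\boldsymbol z)$, where $F$ is measurable and $\boldsymbol z=(z_1,\dots,z_d)$ lists finitely many independent causes. Each $z_i$ takes values in a standard Borel space with a reference probability law $\mu_i$. Put $\mu=\bigotimes_i\mu_i$, and assume $\int e^{c|F|}d\mu<\infty$ for some $c>0$. A unit enters the sample with probability $\sigma(\boldsymbol z)\in(0,1]$.

For each $i$, fix functions $\gamma_{i1},\gamma_{i2},\dots$, bounded by one in modulus, whose span is dense in $L^2(\mu_i)$. Give $z_i$ a density proportional to

$$p_i=1+\sum_{l\ge1}w_{il}\gamma_{il}.$$

The weights $w_{il}$ are drawn once, independently, from densities on $(-2^{-l-1},2^{-l-1})$. They may be as small as we please. The observed law is that of $F$ under the probability measure proportional to $\sigma\prod_ip_i\,d\mu$.

**Theorem 3** *In this setting, suppose that with positive probability the observed law has an ICA representation. Then there are pairwise non-parallel nonzero vectors $b_1,\dots,b_m$, disjoint sets of causes $B_1,\dots,B_m$, real functions $S_j$ and a constant vector $b_0$ such that*

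$$F(\boldsymbol z)=b_0+\sum_{j=1}^mb_jS_j(\boldsymbol z_{B_j})\quad\text{for }\mu\text{-almost every }\boldsymbol z. \tag{11}$$

*Almost surely, the column directions of every ICA representation of the observed law are exactly $b_1,\dots,b_m$.*

**Proof** The events that a representation of a specified kind exists are projections of Borel sets, so they are universally measurable. For real $|t|<c/4$, define

$$Z(p;t)=\int\sigma e^{t\cdot F}\prod_ip_i\,d\mu.$$

This function and its derivatives in $t$ are continuous and multilinear on $\prod_iL^2(\mu_i)$. Write $Z(g,p_{-i})$ when $p_i$ is replaced by $g$. Let $\mathcal D$ be the set of tuples $p$ whose entries are bounded above and below by positive constants.

We use the following observation twice. Let $\Psi$ be continuous on $\prod_iL^2(\mu_i)$ and polynomial on finite-dimensional affine subspaces. *If $\Psi(p)=0$ with positive probability, then $\Psi\equiv0$.* Indeed, take almost any $w$ in the zero set. By Fubini's theorem, every section of that set through $w$ in finitely many weights has positive Lebesgue measure. So $\Psi$ vanishes on the corresponding affine subspaces, and their union is dense.

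*Step 1: changing one cause gives a ridge function.* For some $k$, the event $\mathcal E$ of a fit with at most $k$ components has positive probability. Fix $i$ and a finite linear combination $g$ of the $\gamma_{il}$. By Fubini's theorem, for almost every $w\in\mathcal E$, replacing $p_i$ by $p_i+\tau g$ gives such a fit for infinitely many $\tau$.

These observed laws lie on a line. By Theorem 2, $R=Z(g,p_{-i})/Z(p)$ is a ridge function. Equivalently, $\nabla R(t)\wedge\nabla R(t')=0$ for all $t,t'$. Clear the denominators, apply the observation, and use continuity in $g$. We conclude that $Z(p')/Z(p)$ is a ridge function whenever $p,p'\in\mathcal D$ differ in one entry.

*Step 2: each cause has one direction.* Fix $i$. A *configuration* is a list $(g_0,g_1,p_{-i})$ of functions bounded above and below by positive constants. Its *ratio* is the ridge function $r=Z(g_1,p_{-i})/Z(g_0,p_{-i})$.

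Move one function in the list along a segment, with parameter $\tau\in[0,1]$. By Step 1, each of

$$Z(g_0,p_{-i}),\qquad Z(g_1,p_{-i}),\qquad Z(g_0+g_1,p_{-i})$$

is multiplied by a factor $1-\tau+\tau R$, where $R$ is a ridge function not depending on $\tau$. Hence $\log r_\tau$ and $\log(1+r_\tau)$ are sums of ridge functions along at most four fixed directions.

If $r_\tau$ were nonconstant with another direction, Lemma 1(i) would make both logarithms polynomials, contrary to Lemma 1(ii). So one of the four directions serves for infinitely many $\tau$. Being a ridge function along a given direction is a system of polynomial equations in $\tau$, so that direction serves for all $\tau$.

Now take any two configurations with nonconstant ratios. Pass from the first to their convex combination with weight $\tau$, and then to the second, changing one function at a time. Each intermediate ratio is nonconstant at $\tau=0$ or at $\tau=1$, hence for all but finitely many $\tau$. For a suitable $\tau$, the direction is therefore preserved at every move.

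Thus all ratios for cause $i$ are ridge functions along one vector $b(i)$. Put $b(i)=0$ if they are all constant.

*Step 3: passage to individual units.* The mean $\nabla\log Z(p;0)$ changes by a multiple of $b(i)$ when only $p_i$ changes. By continuity, this remains true when the entries are indicators of sets of positive measure.

Take increasing finite partitions that generate the $\sigma$-field of each cause. Let the entries of $p$ be the indicators of the cells containing $\boldsymbol z$. By martingale convergence and positivity of $\sigma$, the mean tends to $F(\boldsymbol z)$ almost everywhere.

For almost every pair $(\boldsymbol z,\boldsymbol z^\circ)$, consider the $2^d$ points formed by taking each coordinate from one of the two. Along an edge in coordinate $i$, the function $F$ changes by a multiple of $b(i)$. Group the causes with $b(i)\ne0$ into sets $B_j$ according to their direction $b_j$. A second difference in coordinates from different groups lies on two different lines through the origin, so it vanishes. Therefore

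$$F(\boldsymbol z)=F(\boldsymbol z^\circ)+\sum_j\{F(\boldsymbol z_{B_j},\boldsymbol z^\circ_{-B_j})-F(\boldsymbol z^\circ)\},$$

and the $j$-th term is a multiple of $b_j$. Fixing a suitable $\boldsymbol z^\circ$ gives (11).

*Step 4: the fitted columns.* Let $b(i)\ne0$. By density of the span, there is an $l$ for which $Z(\gamma_{il},p_{-i})/Z(p)$ is nonconstant for some $p$. By the observation, it is nonconstant almost surely.

As $w_{il}$ alone varies, at most two of the resulting laws have a representation with no column along $b(i)$. If three did, the logarithms of the ratios of their generating functions would be polynomials by Lemma 1(i), contradicting Lemma 1(ii). Fubini's theorem shows that, almost surely, every representation contains the direction $b(i)$.

Conversely, suppose a column $a$ is parallel to no $b_j$. Choose $e_j$ with $e_j\cdot b_j=0\ne e_j\cdot a$, and put $D=\partial_a^2\prod_j\partial_{e_j}$. By Step 2, $D\log Z(p;t)$ is the same for all $p\in\mathcal D$. Its Taylor coefficients are linear combinations of cumulants of order at least two. These tend to zero along the shrinking cells of Step 3, so $D\log Z=0$.

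Further differentiation, as in Lemma 1, removes the columns not parallel to $a$. The total coefficient of $a$ then has a polynomial cumulant function. By (F3), this contradicts non-normality of the components. ∎

Suppose that $z_i$ changes $x_j$ and acts on the other variables only through it. By (11), the ratio of the resulting changes in $x_l$ and $x_j$ is the same for almost every unit in which $x_j$ changes, whether or not that unit is sampled. For such changes, and under the conditions of Theorem 3, the step from the population to the unit follows from the fit.

## 5 Examination of approximate fit

A sample can establish only an approximate fit. The next result shows that the accuracy required does not depend on the mechanisms. Angles are measured between lines.

**Theorem 4** *For every $n$, $k$ and $\varepsilon>0$, there is an $\eta>0$ with the following property. Let $P_0,P_1$ be laws on $\mathbb R^n$ with $E|\boldsymbol x|^2\le1$ under both, and with $|\Delta|\ge\varepsilon$. Consider the $\theta$ for which $P_\theta$ is within Prokhorov distance $\eta$ of an ICA law with at most $k$ columns, all at angle at least $\varepsilon$ from $\Delta$. These values can be covered by $\max(6,k+1)$ intervals of length $2\varepsilon$.*

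**Proof** Put $K=\max(6,k+1)$ and suppose the claim fails. Then there is a sequence of pairs $P_0,P_1$, with $\eta\to0$, each having $K+1$ such values more than $\varepsilon$ apart.

Pass to a subsequence along which the two laws, these values, the numbers of columns and the unit-length columns all converge. The moment bound makes the means converge too. Each of the $K+1$ sequences of approximating laws converges to the corresponding mixture of the limiting pair.

The factors of a tight sequence of convolutions are tight after suitable translations (Parthasarathy, 1967, Chapter III, Theorem 2.2). We translate the components and absorb the constants into the normal vectors, which are then tight as well. Along a further subsequence all factors converge. The normal vectors have normal limits, to which we add any components that have become normal.

The limiting pair has $K+1$ exceptional values, each with at most $k$ components. This contradicts Theorem 1. ∎

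Empirical laws converge in Prokhorov distance, in probability, uniformly over a tight family. So for every $\alpha>0$ there is a sample size, depending only on $n,k,\varepsilon,\alpha$, at which the empirical law is within $\eta/2$ of $P_\theta$ with probability at least $1-\alpha$. Suppose this event occurs and $\theta$ is outside the intervals. Then every ICA law with at most $k$ components that is within $\eta/2$ of the empirical law has a column within angle $\varepsilon$ of the effect vector.

## 6 Discussion

We have shown that the causal reading of an ICA fit need not rest on assuming that the fitted model describes the mechanisms. For average effects, it is enough to have finite means and a hidden instrument whose prevalence avoids a finite set. The instrument does not have to be measured, and the number of confounders does not have to be known.

The results have limits. The exceptional set depends on the unknown system, so avoiding it remains an assumption, similar in kind to faithfulness. The theorems say what a fit means, and do not promise that a fit exists. With confounders, several columns may remain as candidates for an effect, just as in linear models. Theorem 4 gives no explicit rate. We also do not know whether six is the best constant for bounded variables, or whether the bound $k+1$ holds for $k<5$.

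For practice, the results make examination of the fit central. When hidden instruments with non-exceptional prevalences exist, nonlinearity or confounding can make the model fail, but cannot produce an exact fit that omits their effect vectors.
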